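# A short proof of the strong law for componentwise adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive Markov chain Monte Carlo algorithms choose their proposals from their own past output, so ordinary Markov chain theory does not justify their averages. Haario, Saksman and Tamminen derived a strong law of large numbers for their single component adaptive Metropolis (SCAM) algorithm from an earlier theorem proved by mixingales. The simplest later route known to us uses the Poisson equation and a perturbation estimate for its solutions.

Here we give a self-contained proof, about a page long, which needs none of these tools. As in the original theorem, the target has bounded support, the single component sampler with uniform proposals is uniformly ergodic, and the integrand is bounded and measurable. The original assumption that the target density is bounded is not needed.

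**Keywords:** adaptive Markov chain Monte Carlo, single component Metropolis algorithm, strong law of large numbers.

**Mathematics Subject Classification:** 65C05, 65C40, 60F15

## 1 Introduction

A sampler that tunes itself saves its user much work, but the tuning can bias the averages that it produces. Every adaptive algorithm therefore needs a law of large numbers. For the SCAM algorithm such a law is Theorem 1 of Haario, Saksman and Tamminen [8]. This paper gives an elementary proof of that theorem.

### 1.1 Earlier proofs

The argument in [8] sketches the verification of three conditions and then appeals to [7, Theorem 2], whose proof uses mixingales. The mixingale method was extended in [3]. Roberts and Rosenthal [11] used coupling to obtain convergence in distribution and a weak law. Strong laws have also been derived from the Poisson equation [1] and from resolvents [2]. Adaptive random scan Metropolis-within-Gibbs samplers are studied in [10], and recent work on convergence in distribution includes [5].

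The closest earlier work is the self-contained account of the Poisson equation method by Laitinen and Vihola [9]. Once its hypotheses have been checked for SCAM, it gives the simplest proof of the theorem that we have found in the literature. We compare the two arguments in Sec. 5.

### 1.2 Finite iteration approach

For Feller chains on a compact space, Breiman [4] proved a strong law by comparing the time average of $f$ with that of $P^kf$, where $P$ is the transition kernel and $k$ is fixed. A similar iteration has been used for non-homogeneous chains with deterministic transition matrices, see e.g. [12]. We apply Breiman's idea to the random kernel that the algorithm is currently using. As in [11], the adaptation then has to be controlled only for a fixed power of the kernel.

Two other ingredients are borrowed. The comparison of Gaussian with uniform proposals comes from [8], and its extension to several steps follows the pattern of [10, Lemma 4.4]. Averages of orthogonal variables are treated by Rajchman's classical argument [6, Theorem 5.1.2]. Both are written out below.

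### 1.3 Purpose of the paper

Our purpose is to show that these ideas suffice for the full theorem of [8]. The contribution is the proof, since the conclusion is known. The algorithm is recalled in Sec. 2, and the theorem is stated and proved in Sec. 3 without using any result from the papers above. Variants are noted in Sec. 4.

## 2 The SCAM algorithm

### 2.1 Sweeps and variances

Let $S\subset\mathbb R^d$ be a bounded Borel set, and let $\pi$ be a Borel probability density vanishing outside $S$. We write $\pi(g)=\int_S g(x)\pi(x)\,dx$ and $\|g\|=\sup_S|g|$.

A move from $x$ to $y$ is accepted with probability $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$. Where $\pi(x)=0$, any fixed measurable rule that rejects points outside $S$ may be used. If the starting point has positive density, one may simply take $S=\{\pi>0\}$.

A *sweep with increments* $z\in\mathbb R^d$ consists of $d$ steps. In step $i$ the current point $x$ moves to $x+z_ie_i$ with probability $\alpha(x,x+z_ie_i)$, and otherwise stays where it is. Here $e_i$ is the $i$th coordinate vector.

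The SCAM algorithm starts from an arbitrary $X_0\in S$. Given the past, it obtains $X_t$ from $X_{t-1}$ by a sweep with independent increments $z_i\sim N(0,C_t^i)$, where

$$
C_t^i=\begin{cases}C_0^i,& t\le t_0,\\ s\,\mathrm{Cov}(X_0^i,\dots,X_{t-1}^i)+s\varepsilon,& t>t_0.\end{cases}
$$

The constants $C_0^i,s,\varepsilon$ are positive, $t_0\ge1$, and Cov is the sample variance. The vectors $C_t=(C_t^1,\dots,C_t^d)$ satisfy

$$
C_t\in\Gamma:=[c_1,c_2]^d\quad\text{and}\quad C_{t+1}-C_t\to0 \tag{1}
$$

for some constants $0<c_1\le c_2<\infty$. Indeed, the sample variance is nonnegative and equals $\frac{t}{t-1}(v_t-\mu_t^2)$, where $\mu_t$ and $v_t$ are the running means of the coordinate and of its square. A running mean of a bounded sequence is bounded and has increments $O(1/t)$.

### 2.2 Transition kernels

Let $T_z$ be the transition kernel of a sweep with fixed increments $z$. For $\gamma\in\Gamma$ let $\varphi_\gamma$ be the density of $N(0,\mathrm{diag}\,\gamma)$. Let $u$ be the uniform density on $[-a,a]^d$, where $a$ is the diameter of the support of $\pi$. The sweeps with Gaussian and with uniform increments have the kernels

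$$
P_\gamma=\int_{\mathbb R^d}T_z\,\varphi_\gamma(z)\,dz,\qquad M=\int_{\mathbb R^d}T_z\,u(z)\,dz. \tag{2}
$$

These formulas include the rejections, and $M$ is the kernel $\widehat M_a$ of [8]. The increments are symmetric, and so is $\pi(x)\alpha(x,y)=\min(\pi(x),\pi(y))$. Hence each coordinate step satisfies detailed balance, and $\pi(P_\gamma g)=\pi(g)$ for bounded measurable $g$.

Put $\mathcal F_n=\sigma(X_0,\dots,X_n)$ and $K_n=P_{C_{n+1}}$. The random kernel $K_n$ is determined by $\mathcal F_n$, and $K_n(X_n,\cdot)$ is the conditional law of $X_{n+1}$ given $\mathcal F_n$. Superscripts on kernels denote powers, so $K_n^k$ is the single kernel $K_n$ applied $k$ times.

## 3 Proof of the convergence

The geometric assumption of [8] is the following.

(\*) The kernel $M$ is uniformly ergodic, that is, $\sup_{x\in S}\sup_{A}|M^m(x,A)-\pi(A)|\to0$ as $m\to\infty$.

**Theorem 1.** *Let the target density $\pi$ vanish outside a bounded Borel set $S\subset\mathbb R^d$, and assume (\*). Then for every bounded measurable $f:S\to\mathbb R$ the SCAM chain satisfies*

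$$
\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}f(X_n)=\pi(f)\qquad\text{almost surely.}
$$

**Proof.** We may assume that $\pi(f)=0$ and $\|f\|\le1$. For random sequences, write $U_n\sim V_n$ if $\frac1N\sum_{n<N}(U_n-V_n)\to0$ almost surely. This is an equivalence relation. We shall check three facts.

(i) $\inf_k\sup_{\gamma\in\Gamma}\|P_\gamma^kf\|=0$.

(ii) For each $k\ge0$, $\|K_{n+1}^kf-K_n^kf\|\to0$ as $n\to\infty$.

(iii) For each $k\ge0$, $K_n^{k+1}f(X_n)\sim K_n^kf(X_{n+1})$.

They give the theorem at once. By (iii), then (ii), and then a shift of the index in a bounded sequence,

$$
K_n^{k+1}f(X_n)\;\sim\;K_n^kf(X_{n+1})\;\sim\;K_{n+1}^kf(X_{n+1})\;\sim\;K_n^kf(X_n). \tag{3}
$$

By induction, $f(X_n)\sim K_n^kf(X_n)$ for every $k$. Thus almost surely, for all $k$,

$$
\limsup_{N\to\infty}\Big|\frac1N\sum_{n<N}f(X_n)\Big|\le\sup_{\gamma\in\Gamma}\|P_\gamma^kf\|, \tag{4}
$$

and by (i) the left side is zero.

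*Proof of (i).* Since $\varphi_\gamma(z)$ is positive and continuous on the compact set $\Gamma\times[-a,a]^d$, there is $\beta\in(0,1)$ with $\varphi_\gamma\ge\beta u$ for all $\gamma\in\Gamma$. By (2), $P_\gamma\ge\beta M$. Hence $P_\gamma^m-\beta^mM^m$ is a nonnegative kernel of total mass $1-\beta^m$. By (\*) we can fix $m$ so that $\|M^mg\|\le\frac12\|g\|$ for all bounded measurable $g$ with $\pi(g)=0$. For such $g$,

$$
\|P_\gamma^mg\|\le(1-\beta^m)\|g\|+\tfrac12\beta^m\|g\|=(1-\tfrac12\beta^m)\|g\|.
$$

As $\pi(P_\gamma^mg)=0$, we may iterate to get $\|P_\gamma^{jm}f\|\le(1-\frac12\beta^m)^j$ for all $j$ and $\gamma$.

*Proof of (ii).* By (2), $\|P_\gamma g-P_{\gamma'}g\|\le\|\varphi_\gamma-\varphi_{\gamma'}\|_{L^1}\|g\|$. Markov kernels do not increase $\|\cdot\|$, so changing the $k$ factors one at a time gives

$$
\|P_\gamma^kf-P_{\gamma'}^kf\|\le k\,\|\varphi_\gamma-\varphi_{\gamma'}\|_{L^1}.
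$$

The map $\gamma\mapsto\varphi_\gamma\in L^1$ is continuous by dominated convergence, hence uniformly continuous on $\Gamma$. Now apply (1).

*Proof of (iii).* Put $D_n=K_n^kf(X_{n+1})-K_n^{k+1}f(X_n)$. The function $K_n^kf$ is determined by $\mathcal F_n$, and $X_{n+1}$ has conditional law $K_n(X_n,\cdot)$, so $\mathbb E[D_n\mid\mathcal F_n]=0$. Also, $D_n$ is $\mathcal F_{n+1}$-measurable and $|D_n|\le2$. The $D_n$ are therefore orthogonal, and $W_N=\sum_{n<N}D_n$ satisfies $\mathbb EW_N^2\le4N$. Consequently

$$
\mathbb E\sum_{r\ge1}\big(W_{r^2}/r^2\big)^2\le\sum_{r\ge1}4/r^2<\infty,
$$

and $W_{r^2}/r^2\to0$ almost surely. For $r^2\le N<(r+1)^2$ we have $|W_N-W_{r^2}|\le4r$. Hence $W_N/N\to0$ almost surely. $\square$

**Remark.** Theorem 1 of [8] also assumes that $\pi$ is bounded above, which we have not used. The proof there applies (\*) in the form of a one-step minorization of $M$. That condition implies (\*) as defined here, so both readings of the assumption are covered.

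## 4 Variants

### 4.1 Other updating rules

The formula for $C_t$ entered only through (1). Theorem 1 therefore holds, under the same assumptions on $\pi$, for any rule that computes $C_t$ measurably from $X_0,\dots,X_{t-1}$ and satisfies (1). This includes refreshing the variances every 25th or 100th sweep, as in the experiments of [8].

### 4.2 Other kernels

The derivation of (4) used neither ergodicity nor the invariance of $\pi$. Let $(P_\gamma)_{\gamma\in\Gamma}$ be any jointly measurable family of Markov kernels, and let an adapted process move from $X_n$ according to a member $K_n$ chosen from the past. Suppose that $\sup_{x,A}|K_{n+1}(x,A)-K_n(x,A)|\to0$ almost surely. Then (ii) holds almost surely and (iii) holds as before, so (4) is valid for every bounded measurable $f$. The averages of $f$ thus tend to zero whenever (i) holds for that particular $f$, however slowly $P_\gamma^kf$ decays.

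## 5 Discussion

To obtain Theorem 1 from [9], one must first verify simultaneous uniform ergodicity and waning adaptation. This is the work done here in Sec. 2, in (i), and in the one-step bound of (ii). The method of [9] then has three further stages:

1. It solves the Poisson equation by summing the series $g_\gamma=\sum_{k\ge0}P_\gamma^kf$, and bounds the solutions [9, Theorem 3].
2. It proves that $g_\gamma$ depends on the kernel in a Lipschitz manner, by inserting the geometric mixing rate into a double sum [9, Lemma 8].
3. It splits the ergodic sum into a martingale, an adaptation term and a telescoping term, and estimates each [9, Lemma 5 and Theorem 7].

The three links in (3) correspond to the three terms of the last stage. The first stage disappears, and the second reduces to the triangle inequality for $k$ factors. The reason is the order of the limits. We let $N\to\infty$ with $k$ fixed, so no estimate has to be summable or uniform in $k$. Using Rajchman's argument in place of the martingale convergence theorem and Kronecker's lemma is a smaller saving, which could also be made in [9].

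The Poisson equation remains useful for finer results. Under further conditions it yields a central limit theorem, which our argument does not provide.
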